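# On the Global Convergence of the Newton Interior-Point Method for Nonlinear Programming without Centrality Conditions

Claude

*Autonomous unpublished manuscript*

**Abstract**

The global convergence theorem of El-Bakry, Tapia, Tsuchiya, and Zhang for the primal-dual Newton interior-point method requires every step to satisfy two centrality conditions. We show that both can be deleted. Our method takes an arbitrary fixed fraction of the step to the boundary, with one steplength for all variables, and backtracks on the norm of the Karush-Kuhn-Tucker residual. The problem may be nonconvex and the starting point infeasible. The residual tends to zero provided that the iterates are bounded, the Newton matrix is nonsingular in a limiting sense at limit points that are not solutions, and the perturbation parameter does not vanish before the residual does. The customary perturbation parameter is also allowed when there are more constraints than variables. Counterexamples show that nonsingularity at interior points alone is not enough, and that the condition on the number of constraints cannot be omitted. For a class of solvable, linearly constrained convex programs, neither boundedness nor nonsingularity on the boundary need be assumed.

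**Keywords:** Interior-point methods, primal-dual methods, nonconvex programming, fraction-to-the-boundary rule, global convergence.

## 1 Introduction

The simplest way to keep the slacks $s$ and multipliers $z$ of a primal-dual method positive is to move a fixed fraction, say $0.995$, of the way to the boundary. El-Bakry, Tapia, Tsuchiya, and Zhang (Ref. 1) based their local theory for nonlinear programming on a rule of this kind. Their global result, Theorem 6.1 of Ref. 1, concerns a more guarded algorithm. Before backtracking on the Karush-Kuhn-Tucker (KKT) residual, it shortens the step until

$$\min_i s_iz_i\ge\gamma_1\,s^Tz/p,\qquad s^Tz\ge\gamma_2\|G\| \tag{1}$$

hold along its whole length. Here $p$ is the number of inequalities and $G$ is the residual of the stationarity and feasibility equations. The centering parameter must also stay away from zero, which excludes the choices that give quadratic convergence. In the experiments of Ref. 1, neither this last requirement nor the second condition in (1) was enforced.

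Later work has retained some device that holds the products $s_iz_i$ away from zero. Durazzi and Ruggiero (Ref. 2) replaced the linear independence assumption of Ref. 1 by boundedness of the multipliers, and Lai and Yoshise (Ref. 3) carried the theory to manifolds. Both keep the centrality conditions. Similar conditions appear in Kojima, Megiddo, and Mizuno (Ref. 4) for linear programs and in Wright and Ralph (Ref. 5) for monotone problems. Wang, Monteiro, and Pang (Ref. 6) use a logarithmic potential function instead. Wächter and Biegler (Ref. 7) and Hinder and Ye (Ref. 8) modify the Newton matrix, and so need not assume it nonsingular, but they use a barrier function in the acceptance test and control the products explicitly. Closest in spirit to our work are the large-step rules of Kojima, Megiddo, and Mizuno (Ref. 9) for linear programming. These use no neighborhood or potential function, and choose the step from the length of the step to the boundary. We know of no global theorem for nonlinear programs that allows a fixed fraction with the residual as the only merit function.

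The objective of this paper is to prove such a theorem. Theorem 5.1 obtains the conclusion of Ref. 1 with both conditions in (1) deleted, and it permits parameter choices that give quadratic convergence. It assumes bounded iterates, mild conditions on the parameters, and a nonsingularity condition, called regularity, at limit points that are not solutions. Some assumption of this kind is unavoidable for pure Newton directions (Refs. 10, 11). Ours extends to the boundary, which the conditions (1) made unnecessary in Ref. 1. Example 7.1 shows that this extension cannot be omitted when the fraction is fixed. Proposition 5.1 shows that it can be if the fraction is reduced on very short steps.

Two observations drive the proof. First, although one product $s_iz_i$ may fall sharply in a step, the *sum* over a largest set of simultaneously small products tends to rise. Second, the monotonicity needed for this follows from nonsingularity and the symmetry of the Hessian, without any convexity.

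Section 2 states the algorithm, and Section 3 examines regularity. Sections 4 and 5 contain the local and the global theory. Section 6 treats a class of linearly constrained convex problems without regularity. Section 7 gives the counterexamples, and Section 8 some closing remarks.

## 2 Nonlinear Programming Formulation

In this section we state the method and derive some properties of a single step. The problem is

$$\text{minimize } f(x)\quad\text{subject to}\quad h(x)=0,\quad g(x)\ge0, \tag{2}$$

where $f:\mathbf R^n\to\mathbf R$, $h:\mathbf R^n\to\mathbf R^m$, $g:\mathbf R^n\to\mathbf R^p$, and $p\ge1$.

**Basic Assumption:** The functions $f,h,g$ have locally Lipschitz second derivatives.

Let $v=(x,y,s,z)$, $L=f+y^Th-z^Tg$, $H=\nabla_x^2L$, and $w_i=s_iz_i$. Define

$$G(v)=\begin{pmatrix}\nabla_xL\\ h(x)\\ g(x)-s\end{pmatrix},\qquad F(v)=\begin{pmatrix}G(v)\\ w\end{pmatrix},\qquad \phi(v)=\|F(v)\|^2 ,$$

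with the Euclidean norm. The KKT conditions are $F(v)=0$, $(s,z)\ge0$. We call $v$ *interior* if $(s,z)>0$. The vector $\hat e$ has ones in its last $p$ positions and zeros elsewhere, and $\nu_k=\|F(v_k)\|$.

---

**Algorithm 1.** Fix $\beta\in(0,1/2)$, constants $\rho,\bar\sigma,\tau_*\in(0,1)$, and an interior point $v_0$. For $k=0,1,2,\dots$, do

**(1)** Choose $\mu_k\in(0,\bar\sigma\nu_k/\sqrt p\,]$ and solve

$$F'(v_k)\Delta v_k=-F(v_k)+\mu_k\hat e. \tag{3}$$

**(2)** Let $\hat\alpha_k=\sup\{\alpha:(s_k,z_k)+\alpha(\Delta s_k,\Delta z_k)\ge0\}\in(0,\infty]$. Choose a fraction $\tau_k$ and a trial step $\bar\alpha_k$ with

$$\tau_*\min(1,\hat\alpha_k)\le\tau_k<1,\qquad \tau_k\min(1,\hat\alpha_k)\le\bar\alpha_k\le\min(1,\tau_k\hat\alpha_k).$$

**(3)** Let $\alpha_k$ be the first of $\bar\alpha_k,\rho\bar\alpha_k,\rho^2\bar\alpha_k,\dots$ that satisfies

$$\phi(v_k+\alpha\Delta v_k)\le\phi(v_k)+\beta\alpha\nabla\phi(v_k)^T\Delta v_k. \tag{4}$$

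**(4)** Set $v_{k+1}=v_k+\alpha_k\Delta v_k$.

---

The direction, merit function, and test (4) are those of Algorithm 2 in Ref. 1. Since $s_k^Tz_k\le\sqrt p\,\nu_k$, the customary choice $\mu_k=\sigma_ks_k^Tz_k/p$ with $0<\sigma_k\le\bar\sigma$ is admissible. In speaking of a sequence generated by the algorithm, we understand that each $F'(v_k)$ is nonsingular.

As in Ref. 1, equation (3) gives

$$\nabla\phi(v_k)^T\Delta v_k=-2(\nu_k^2-\mu_ks_k^Tz_k)\in[-2\nu_k^2,\,-2(1-\bar\sigma)\nu_k^2]. \tag{5}$$

Hence the backtracking terminates, and

$$\nu_{k+1}^2\le[1-2\beta(1-\bar\sigma)\alpha_k]\,\nu_k^2. \tag{6}$$

We say that the sequence *stalls* if $\inf\nu_k>0$. By (6), a stalling sequence has $\sum\alpha_k<\infty$.

We often omit the index $k$ and mark the next iterate by a superscript $+$. The step taken is $\delta=\alpha\Delta v=(\delta x,\delta y,\delta s,\delta z)$, and by (3) it satisfies $\|F'(v)\delta\|\le2\alpha\nu$. For $d=(d_x,d_y,d_s,d_z)$ and $J\subseteq\{1,\dots,p\}$, put

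$$q_J(d)=\sum_{i\in J}d_{s,i}d_{z,i},\qquad q(d)=d_s^Td_z .$$

Once $J$ is fixed, $W_k$ denotes $\sum_{i\in J}w_i$ at $v_k$. The letters $c$ and $C$ denote positive constants, independent of $k$, whose values may change.

**Proposition 2.1** *Let $t=\alpha/\hat\alpha\in[0,\tau_k]$. For every $i$,*

$$w_i^+=(1-\alpha)w_i+\alpha\mu+\delta s_i\delta z_i, \tag{7}$$

$$\delta s_i\delta z_i\le\alpha^2(\mu-w_i)^2/(4w_i), \tag{8}$$

$$w_i^+\ge(1-t)^2w_i,\qquad w_i^+\ge(1-t)\alpha\mu,\qquad w_i^+\ge(1-t^2-\alpha)w_i. \tag{9}$$

**Proof:** The last block of (3) reads

$$z_i\delta s_i+s_i\delta z_i=\alpha(\mu-w_i). \tag{10}$$

This gives (7), and the inequality $4ab\le(a+b)^2$ gives (8). The ratios $u=\delta s_i/s_i$ and $u'=\delta z_i/z_i$ are at least $-t$, which gives the first part of (9). From $(u+t)(u'+t)\ge0$ and (10),

$$w_i^+=w_i(1+u)(1+u')\ge(1-t)[(1+t-\alpha)w_i+\alpha\mu].$$

Since $\alpha\le1$, the other two parts follow. □

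The next lemma takes over the role of the conditions (1).

**Lemma 2.1** *Suppose that $\tau_k\le\tau<1$ and $\mu_k\ge\sigma_*\nu_k$ for all $k$, where $\sigma_*>0$. Let $J\ne\emptyset$. If there are $\varepsilon,K>0$ such that $q_J(\delta_k)\ge-K\alpha_k^2\nu_k$ for all large $k$ with $W_k\le\varepsilon\nu_k$, then $\inf W_k/\nu_k>0$.*

**Proof:** We may assume $\varepsilon\le\sigma_*/2$. Put $\alpha_*=\sigma_*/(2K)$ and let $k$ be large. If $W>\varepsilon\nu$, then $W^+\ge(1-\tau)^2\varepsilon\nu$ by (9). If $\alpha>\alpha_*$, then $W^+\ge(1-\tau)\alpha_*\sigma_*\nu$, again by (9). In the remaining case, (7) gives

$$W^+\ge W+\alpha\nu(\sigma_*-\varepsilon-K\alpha)\ge W .$$

Since $\nu^+\le\nu$, we have $W^+/\nu^+\ge\min(W/\nu,c)$ in every case. □

**Lemma 2.2** *A stalling sequence has no interior limit point at which $F'$ is nonsingular.*

**Proof:** Along a subsequence converging to such a point, $\Delta v_k$ is bounded. Hence $\hat\alpha_k$ and $\bar\alpha_k$ are bounded away from zero along it. Since $\nabla\phi$ is Lipschitz on bounded sets and the slope (5) is at most $-c$, test (4) holds for all $\alpha$ below a fixed positive number. Thus $\alpha_k$ is bounded away from zero along the subsequence, which contradicts $\sum\alpha_k<\infty$. □

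## 3 Interpretation of Nonsingularity on the Boundary

Without (1), limit points may lie on the boundary. In this section we explain what nonsingularity should mean there. For $\bar v$ with $(\bar s,\bar z)\ge0$, let

$$J(\bar v)=\{i:\bar s_i\bar z_i=0\},\qquad D(\bar v)=\{i:\bar s_i=\bar z_i=0\}.$$

For $i\in D(\bar v)$, the $i$th complementarity row of $F'(\bar v)$ vanishes. Let $N_t(\bar v)$ be the matrix obtained by replacing each such row with the functional $d\mapsto t\,d_{s,i}+(1-t)d_{z,i}$. For $t\in[0,1]$, this is a limit of row-scaled Newton matrices at interior points.

**Definition 3.1** The point $\bar v$ is *regular* if $N_t(\bar v)$ is nonsingular for every $t\in[0,1]$.

If $\bar s+\bar z>0$, this just says that $F'(\bar v)$ is nonsingular. The point need not be feasible or stationary, and $H$ may be indefinite. The notion is an analogue, away from solutions, of Robinson's strong regularity (Ref. 12), and the reduction below follows his Schur complement argument.

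**Proposition 3.1** *Let $J=J(\bar v)$. The point $\bar v$ is regular if and only if $q_J(d)>0$ for all nonzero $d\in\ker F'(\bar v)$. In that case there are $c,K>0$ and an open neighborhood $U$ of $\bar v$ such that*

$$q_J(d)\ge c\|d\|^2-K\|F'(v)d\|^2\quad\text{for all }v\in U\text{ and all }d. \tag{11}$$

**Proof:** Write $D=D(\bar v)$. Every $d\in\ker F'(\bar v)$ satisfies

$$Hd_x+\nabla h\,d_y-\nabla g\,d_z=0,\qquad\nabla h^Td_x=0,\qquad d_s=\nabla g^Td_x .$$

For two such vectors $d,d'$ it follows that

$$(d_s')^Td_z=(d_x')^THd_x, \tag{12}$$

which is symmetric in $d$ and $d'$. For $i\notin D$, the pairs $(d_{s,i},d_{z,i})$ and $(d'_{s,i},d'_{z,i})$ lie on one line through the origin, so $d'_{s,i}d_{z,i}$ is symmetric too. Therefore $\sum_{i\in D}d'_{s,i}d_{z,i}$ is a symmetric form on the kernel. For $i\in J\setminus D$ the line is a coordinate axis, so $q_J=q_D$ on the kernel.

Let $\bar v$ be regular. If $D=\emptyset$, the kernel is trivial. Otherwise, since $N_0$ is nonsingular, the kernel is parametrized by $\zeta=d_{z,D}$, and $d_{s,D}=M\zeta$ for a matrix $M$. We have just shown that $M$ is symmetric. An eigenvalue $-\kappa\le0$ of $M$ would make $N_t$ singular for $t=1/(1+\kappa)$. Hence $M$ is positive definite, and $q_J(d)=\zeta^TM\zeta>0$ for $d\neq0$.

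Conversely, $N_td=0$ implies $d\in\ker F'(\bar v)$ and $q_D(d)\le0$. So positivity on the kernel implies regularity.

Finally, if (11) failed, there would be points $v^j\to\bar v$ and unit vectors $d^j$ with $q_J(d^j)<1/j-j\|F'(v^j)d^j\|^2$. A limit point of $\{d^j\}$ would be a unit vector in the kernel with $q_J\le0$. □

To compare regularity with the assumptions of Ref. 1, let $S$ and $Z$ be the diagonal matrices formed from $s$ and $z$. At an interior point, $F'(v)$ is nonsingular exactly when

$$\mathcal K(v)=\begin{pmatrix}H+\nabla g\,S^{-1}Z\nabla g^T&\nabla h\\ \nabla h^T&0\end{pmatrix}$$

is nonsingular.

**Proposition 3.2** *If $\bar v$ is regular, then the columns of $\nabla h(\bar x)$ and the vectors $\nabla g_i(\bar x)$ with $\bar s_i=0$ are linearly independent. Conversely, this independence together with either of the following conditions implies regularity.*

1. *$\mathcal K(v)^{-1}$ exists and is bounded for interior $v$ near $\bar v$.*
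2. *The matrix $\tilde H=H+\sum_{\bar s_i>0}(\bar z_i/\bar s_i)\nabla g_i\nabla g_i^T$ is positive definite on the subspace orthogonal to the columns of $\nabla h$ and to the $\nabla g_i$ with $\bar s_i=0<\bar z_i$.*

**Proof:** A linear dependence yields a null vector $(0,d_y,0,d_z)$ of $N_1$. For the converse, suppose $N_td=0$ with $d\ne0$. If $d_x=0$, then $d_s=0$ and $d_{z,i}=0$ whenever $\bar s_i>0$, so independence forces $d=0$. Hence $d_x\ne0$.

Under condition 2, equation (12) gives $q_J(d)=d_x^T\tilde Hd_x>0$, whereas $q_J(d)=q_D(d)\le0$.

Under condition 1, define interior points $v^\varepsilon\to\bar v$ by keeping $\bar x,\bar y$ and setting

$$(s_i,z_i)=\begin{cases}(\bar s_i+\varepsilon^2,\ \bar z_i+\varepsilon^2),&i\notin D,\\ (\varepsilon(1-t)+\varepsilon^2,\ \varepsilon t+\varepsilon^2),&i\in D.\end{cases}$$

Let $r_i=z_i/s_i$. As $\varepsilon\to0$, either $r_i$ converges and $r_id_{s,i}\to-d_{z,i}$, or else $r_i\to\infty$, $\bar s_i=0$, and $d_{s,i}=0$. By independence there are vectors $u\to0$ with $\nabla h^Tu=0$ and $\nabla g_i^Tu=-d_{z,i}/r_i$ for the indices of the second kind. Then $r_i\nabla g_i^T(d_x+u)\to-d_{z,i}$ for every $i$. Thus $\mathcal K(v^\varepsilon)(d_x+u,d_y)\to0$, a contradiction. □

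**Remark** Assumption A6.3 of Ref. 1 asks only that the leading block of $\mathcal K$ be invertible, but the proof there uses invertibility of $\mathcal K$. These differ: take the block $\mathrm{diag}(1,-1)$ and $\nabla h=(1,1)^T$. We therefore read A6.3 as a condition on $\mathcal K$. Condition 1 is its locally uniform version, and the independence condition corresponds to A6.4 of Ref. 1.

## 4 Local Convergence Properties

In this section we describe the iteration near a regular solution. The first two parts of the theorem do not need strict complementarity, and the second shows that the conditions (1) hold, for some positive constants, without being imposed. The third adapts Theorem 5.1 of Ref. 1 to the linesearch.

**Theorem 4.1** *Let a sequence generated by Algorithm 1 have a regular limit point $v^*$ with $F(v^*)=0$.*

1. *Then $v_k\to v^*$, and $\|v_k-v^*\|=O(\nu_k^{1/2})$.*
2. *If $\sup\tau_k<1$ and $\inf\mu_k/\nu_k>0$, then $\min_iw_i\ge c\nu$ at every iterate, and $\nu_k\to0$ Q-linearly.*
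3. *If $s^*+z^*>0$, $\mu_k=O(\nu_k^2)$, and $1-\tau_k=O(\nu_k)$, then $v_k\to v^*$ Q-quadratically.*

**Proof:** Since $\nu_k$ decreases, $\nu_k\to0$. Also $J(v^*)=\{1,\dots,p\}$.

*Part 1.* For interior $v$ near $v^*$, let $d=v-v^*$. Then $q(d)\le s^Tz\le\sqrt p\,\|F(v)\|$ and $F'(v^*)d=F(v)+O(\|d\|^2)$. By (11), $\|d\|^2\le C\|F(v)\|$ in a small ball about $v^*$. For an iterate in that ball, (11) also gives

$$q(\Delta v)\ge c\|\Delta v\|^2-C\nu^2. \tag{13}$$

By (7), $q(\delta)\le(s^+)^Tz^+\le\sqrt p\,\nu$, so $\|\delta\|=O(\nu^{1/2})$. Hence for large $k$ an iterate in the ball is followed by another one, and part 1 follows.

*Part 2.* Suppose that $\liminf W_k/\nu_k=0$ for some nonempty $J$, and take $J$ maximal. By maximality there is $\varepsilon>0$ such that, for large $k$, $W\le\varepsilon\nu$ implies $w_l\ge\varepsilon\nu$ for all $l\notin J$. For such $k$, (8) and (13) give $q_J(\delta)\ge-C\alpha^2\nu$. This contradicts Lemma 2.1. Thus $w_i\ge c\nu$ for all $i$.

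Squaring (10), dividing by $\alpha^2w_i$, and summing, we obtain

$$\sum_iw_i\left[\Big(\frac{\Delta s_i}{s_i}\Big)^2+\Big(\frac{\Delta z_i}{z_i}\Big)^2\right]+2q(\Delta v)=\sum_i\frac{(\mu-w_i)^2}{w_i}\le C\nu .$$

By (13), the ratios in brackets are bounded and $\|\Delta v\|^2=O(\nu)$. The first fact bounds $\bar\alpha_k$ away from zero. The second gives $F(v+\alpha\Delta v)=F(v)+\alpha F'(v)\Delta v+O(\alpha^2\nu)$ for $\alpha\in[0,1]$, and hence

$$\phi(v+\alpha\Delta v)\le\phi(v)+\alpha\nabla\phi(v)^T\Delta v+C\alpha^2\nu^2 .$$

By (5), $\inf\alpha_k>0$, and (6) gives the rate.

*Part 3.* Now $F'(v^*)$ is nonsingular. So $\nu$ and $\|v-v^*\|$ are of the same order, and $\Delta v=v^*-v+O(\nu^2)$. By (10), $\Delta s_i/s_i+\Delta z_i/z_i>-1$, and by strict complementarity one of these ratios is $O(\nu)$. Thus $\hat\alpha\ge1-O(\nu)$ and $\bar\alpha=1-O(\nu)$. The trial point is within $O(\nu^2)$ of $v^*$, and $\phi=O(\nu^4)$ there. The right side of (4) is at least $(1-2\beta)\nu^2$, so the trial point is accepted for large $k$. □

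## 5 Global Convergence Theory

In this section we prove our main result, Theorem 5.1. In the following assumptions, $\omega:(0,\infty)\to(0,\infty)$ is any fixed nondecreasing function.

**A5.1:** The sequence $\{x_k\}$ is bounded. In addition, either $\{(y_k,z_k)\}$ is bounded, or at each limit point $(\bar x,\bar s)$ of $\{(x_k,s_k)\}$ the system $\nabla h(\bar x)y=\nabla g(\bar x)z$, $z\ge0$, $\bar s^Tz=0$ has only the zero solution.

**A5.2:** Every limit point $\bar v$ of $\{v_k\}$ with $F(\bar v)\ne0$ is regular.

**A5.3:** $1-\tau_k\ge\omega(\nu_k)$ for all $k$.

**A5.4:** Either (a) $\mu_k\ge\omega(\nu_k)$ for all $k$, or (b) $\mu_k\ge\omega(s_k^Tz_k)$ for all $k$ and $m+p>n$.

Every fixed fraction $\tau<1$ satisfies A5.3. When $m+p>n$, A5.4(b) covers $\mu_k=\sigma_ks_k^Tz_k/p$ with constant $\sigma_k$, and also with the choice $\sigma_k=\min(0.2,\,100s_k^Tz_k)$ used in the experiments of Ref. 1. The choices

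$$\tau_k=\max(0.995,\,1-\nu_k),\qquad\mu_k=\min(\bar\sigma,\nu_k)\,\nu_k/\sqrt p \tag{14}$$

satisfy A5.3, A5.4(a), and the parameter conditions in part 3 of Theorem 4.1.

**Lemma 5.1** *Under A5.1, $\{v_k\}$ is bounded.*

**Proof:** Since $\nu_k\le\nu_0$, the quantities $g(x_k)-s_k$, $\nabla_xL(v_k)$, and $s_k^Tz_k$ are bounded. In particular, $s_k$ is bounded. If $\|(y_k,z_k)\|\to\infty$ along a subsequence, a limit of the normalized multipliers is a nonzero solution of the system in A5.1. □

We first dispose of an easy case, in which the fraction is reduced when the step to the boundary is short. The idea of tying the fraction to $\hat\alpha_k$ comes from Ref. 9. An example is $\tau_k=\min(0.995,\,10^6\hat\alpha_k)$. No lower bound on $\mu_k$ is needed.

**Proposition 5.1** *Suppose that A5.1 holds, that $F'$ is nonsingular at every interior limit point, and that $\tau_k\le\kappa\hat\alpha_k$ for some constant $\kappa$. Then $F(v_k)\to0$.*

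**Proof:** In (9) we have $t^2\le\tau_k\alpha/\hat\alpha\le\kappa\alpha$, so $w_i^+\ge(1-(1+\kappa)\alpha)w_i$. If the sequence stalls, then $\sum\alpha_k<\infty$, and all products stay away from zero. By Lemma 5.1 there is an interior limit point, contrary to Lemma 2.2. □

For a fixed fraction this argument fails, since an arbitrarily short step may multiply a product by about $1-\tau^2$. We work instead with groups of products.

For the next two lemmas, suppose that $\{v_k\}$ is bounded, stalls, satisfies A5.3, and has a limit point that is not interior. Then $\tau=\sup\tau_k<1$. Let $\Lambda$ be the set of limit points, and let $J$ be a set of largest cardinality among the $J(\bar v)$ with $\bar v\in\Lambda$. Thus $J\ne\emptyset$ and $\liminf W_k=0$.

**Lemma 5.2** *There is $\varepsilon>0$ such that, for large $k$, $W_k\le\varepsilon$ implies $w_l\ge\varepsilon$ for all $l\notin J$. Moreover, if for some $\varepsilon_1>0$ we have $q_J(\delta_k)\ge-C\alpha_k$ for all large $k$ with $W_k\le\varepsilon_1$, then $W_k\to0$.*

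**Proof:** By maximality, $\liminf(W+w_l)>0$ for each $l\notin J$. This proves the first statement.

For the second, let $k$ be large. If $W\le\varepsilon_1$, then $W^+\ge W-C\alpha$ by (7). Otherwise $W^+\ge\varepsilon_2=(1-\tau)^2\varepsilon_1$ by (9). Thus $V_k=\min(W_k,\varepsilon_2)$ satisfies $V_{k+1}\ge V_k-C\alpha_k$. Since $\sum\alpha_k<\infty$, the bounded sequence $V_k$ converges. Its limit is zero because $\liminf W_k=0$. □

**Lemma 5.3** *If A5.2 holds, there is $\varepsilon>0$ such that, for all large $k$ with $W_k\le\varepsilon$,*

$$q_J(\delta_k)\ge c\|\delta_k\|^2-C\alpha_k^2. \tag{15}$$

**Proof:** The set $\Lambda_J=\{\bar v\in\Lambda:J(\bar v)\supseteq J\}$ is compact. Each of its points is regular and, by maximality, has $J(\bar v)=J$. Cover it by finitely many neighborhoods from Proposition 3.1. If $k$ is large and $W_k$ is small, then $v_k$ lies in their union, since otherwise a subsequence would converge to a point of $\Lambda_J$ outside this open set. Now apply (11) to $\delta_k$ and use $\|F'(v_k)\delta_k\|\le2\alpha_k\nu_0$. □

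**Theorem 5.1 (Global Convergence)** *Let $\{v_k\}$ be generated by Algorithm 1, and let A5.1–A5.4 hold. Then $F(v_k)\to0$, and every limit point satisfies the KKT conditions of problem (2). If some limit point is regular, the whole sequence converges to it and Theorem 4.1 applies.*

**Proof:** It suffices to show that the sequence does not stall. Suppose that it does. It is bounded by Lemma 5.1, and no limit point is interior by A5.2 and Lemma 2.2. Choose $J$ as above.

*Case 1: $\inf\mu_k>0$.* Since $\nu_k$ lies between two positive constants, (15) shows that the hypotheses of Lemma 2.1 hold. Hence $\inf W_k>0$, a contradiction.

*Case 2: $\inf\mu_k=0$.* Then A5.4(a) fails, so A5.4(b) holds and $s_k^Tz_k\to0$ along a subsequence. Therefore $J=\{1,\dots,p\}$. By Lemmas 5.2 and 5.3, $W_k\to0$. By (7) and (15),

$$W_{k+1}\ge W_k+c\|\delta_k\|^2-C\alpha_k$$

for large $k$, so $\sum\|\delta_k\|^2<\infty$. Since

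$$G(v_{k+1})-G(v_k)=-\alpha_kG(v_k)+O(\|\delta_k\|^2),$$

the sequence $G(v_k)$ converges. Thus $F$ is constant on $\Lambda$.

For $v,\bar v\in\Lambda$ and $d=v-\bar v$, we have $F'(\bar v)d=O(\|d\|^2)$ and $q(d)=-s^T\bar z-\bar s^Tz\le0$. By (11), $\|d\|^2\le C\|d\|^4$. So the points of the compact set $\Lambda$ are isolated, and $\Lambda$ is finite. Since $\delta_k\to0$, the sequence converges to a single point $\bar v$.

Because $\bar v$ is regular and $m+p>n$, Proposition 3.2 shows that $\bar s_i>0$ for some $i$. For this index, the ratios $u=\delta s_i/s_i$ are square summable over $k$. By (10),

$$w_i^+=(1+u)[(1-\alpha-u)w_i+\alpha\mu]\ge[1-u^2-\alpha(1+u)]\,w_i .$$

The terms $u^2+\alpha(1+u)$ are summable, so $w_i$ stays away from zero. This contradicts $W_k\to0$. □

## 6 Linearly Constrained Problems

In this section we remove A5.1 and A5.2 for a class of convex programs whose constraints may be arbitrarily degenerate. Let $h$ and $g$ be affine, and let

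$$f(x)=\psi(Bx)+b^Tx,\qquad\nabla^2\psi\succeq\gamma I,\quad\gamma>0, \tag{16}$$

where $\nabla^2\psi$ is locally Lipschitz and $B$ has linearly independent rows, possibly none. Such objectives are familiar from Luo and Tseng (Ref. 13).

Estimate (15) is no longer available, because a short step can move the iterate a long way along a degenerate face. We compensate by comparing each step with the chord to a suitably chosen limit point.

**Theorem 6.1** *Let $h,g$ be affine, let $f$ have the form (16), and suppose that (2) has a solution. Let $v_0$ be any interior point at which $F'$ is nonsingular. Then Algorithm 1 is well defined. If A5.3 and A5.4(a) hold, then $F(v_k)\to0$.*

**Proof:** Write $E\zeta=(B^T\zeta,0,0)$. For $P\succeq\gamma I$, let $G_P$ be the Jacobian of $G$ with $H$ replaced by $B^TPB$. Every $G'(v)$ has this form, and $G(v)-G(v')=G_P(v-v')$ for a mean $P$ of Hessians of $\psi$. If $G_Pd=(r_1,r_2,r_3)$, the computation that gave (12) yields

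$$q(d)=(Bd_x)^TP(Bd_x)-d_x^Tr_1+d_y^Tr_2-d_z^Tr_3 .$$

Put $\ell(d)=(-d_x,d_y,-d_z)^TG(v_0)$. It follows that

$$G_Pd=t\,G(v_0)+E\zeta\quad\Longrightarrow\quad q(d)\ge\frac\gamma2\|Bd_x\|^2+t\,\ell(d)-\frac{\|\zeta\|^2}{2\gamma}. \tag{17}$$

If $v$ is interior and $F'(v)d=0$, then $q(d)=-\sum(z_i/s_i)d_{s,i}^2$. By (17), $d_s$, $d_z$, and $Bd_x$ vanish. Then $F'(v_0)d=0$, so $d=0$. Hence $F'$ is nonsingular at all interior points, and the algorithm is well defined.

Suppose that the sequence stalls. Then $\mu_k\ge\mu_*>0$ and $\tau_k\le\tau<1$. After discarding finitely many iterates and renumbering, we may assume that all $\alpha_k\le1/2$. Then $\theta_k=\prod_{j<k}(1-\alpha_j)$ decreases to some $\bar\theta>0$. By (3),

$$G(v_k)=\theta_kG(v_0)+E\eta_k,$$

where $\eta_0=0$ and

$$\eta^+=(1-\alpha)\eta+\nabla\psi(Bx^+)-\nabla\psi(Bx)-\nabla^2\psi(Bx)B\delta x .$$

The $\eta_k$ are bounded because $G(v_k)$ is bounded and $E$ is injective. Set

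$$\xi_k=\theta_k-\bar\theta=\sum_{j\ge k}\alpha_j\theta_j,\qquad\lambda_k=\alpha_k\theta_k/\xi_k\in(0,1).$$

Since $\xi_{k+1}=(1-\lambda_k)\xi_k\to0$, we have $\sum\lambda_k=\infty$.

*Step 1: The iterates are bounded.* We use a comparison point that is standard for infeasible methods. Let $v^*$ be a KKT point and $\hat v=\theta v_0+(1-\theta)v^*$. Then $G(v)-G(\hat v)=E\zeta$ with $\zeta$ bounded. Applying (17) to $v-\hat v$ gives

$$\hat s^Tz+\hat z^Ts+\frac\gamma2\|B(x-\hat x)\|^2\le s^Tz+\hat s^T\hat z+C .$$

The right side is bounded, and $(\hat s,\hat z)\ge\bar\theta(s_0,z_0)$. So $s_k$, $z_k$, and $Bx_k$ are bounded. Together with the bound on $G(v_k)$, this bounds $F'(v_0)v_k$, and hence $v_k$. By Lemma 2.2 no limit point is interior. Choose $J$ as in Section 5.

*Step 2: Estimates of order $\xi$.* Applying (17) to $\delta$ gives

$$q(\delta)\ge\frac\gamma2\|B\delta x\|^2-C\alpha. \tag{18}$$

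By (8) and Lemma 5.2, an estimate of the same form holds for $q_J(\delta)$ when $k$ is large and $W$ is small. Hence $W_k\to0$, and the products $w_l$ with $l\notin J$ stay away from zero. Summing (7) over $J$ and over all iterations from $k$ on, we find

$$W_k+\frac\gamma2\sum_{j\ge k}\|B\delta x_j\|^2\le C\xi_k. \tag{19}$$

Since $\eta^+-\eta=O(\alpha+\|B\delta x\|^2)$, it follows that $\eta_k=\bar\eta+O(\xi_k)$ for some $\bar\eta$. From (9) and (19) we also get

$$\alpha_k\le CW_{k+1}\le C\xi_{k+1}. \tag{20}$$

For $l\notin J$, (7) and (8) give $w_l^+\le w_l+C\alpha$. So $w_l$ converges to some $\bar w_l>0$, and $w_l-\bar w_l\ge-C\xi$. By (7) and (18), $(s^+)^Tz^+\ge s^Tz-C\alpha$, whence $\sum_{l\notin J}(w_l-\bar w_l)\le C\xi$. Therefore $w_l-\bar w_l=O(\xi)$ for each $l\notin J$.

*Step 3: Choice of a limit point.* Let $\bar v$ minimize $\ell$ over $\Lambda$, so that $\ell(v_k-\bar v)\ge-o(1)$. Define

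$$Q=\sum_{i\in J}(\bar s_iz_i+\bar z_is_i)\ge0,\qquad\pi_l=(s_l-\bar s_l)(z_l-\bar z_l)\quad(l\notin J).$$

Apply (17) to $v-\bar v$, with $t=\xi$ and $\zeta=\eta-\bar\eta$. This gives

$$W-Q+\sum_{l\notin J}\pi_l\ge\frac\gamma2\|B(x-\bar x)\|^2-o(\xi).$$

By the arithmetic-geometric mean inequality, $\pi_l\le(\sqrt{w_l}-\sqrt{\bar w_l})^2=O(\xi^2)$. Since $W=O(\xi)$, we conclude that

$$Q\le W+o(\xi),\qquad\|B(x-\bar x)\|^2=O(\xi),\qquad\pi_l=O(\xi). \tag{21}$$

*Step 4: The contradiction.* Let $d=\delta+\lambda(v-\bar v)$. By (21), $G'(v)(v-\bar v)=\xi G(v_0)+E\zeta'$ with $\zeta'=O(\xi)$. Since $\lambda\xi=\alpha\theta$, the multiples of $G(v_0)$ cancel in $G'(v)d$, leaving $E\zeta$ with $\zeta=O(\alpha)$. Thus $q(d)\ge-C\alpha^2$ by (17). For $l\notin J$,

$$z_ld_{s,l}+s_ld_{z,l}=\alpha(\mu-w_l)+\lambda(w_l-\bar w_l+\pi_l)=O(\alpha),$$

so $d_{s,l}d_{z,l}\le C\alpha^2$, as in (8). Hence $q_J(d)\ge-C\alpha^2$.

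Expanding $q_J(d)$ and using (7) and (10), we obtain the identity

$$W^+=(1-\lambda^2)W+(1-\lambda)\alpha(|J|\mu-W)+\lambda[Q^+-(1-\lambda)Q]+q_J(d).$$

Divide by $\xi^+=(1-\lambda)\xi$, discard $Q^+\ge0$, and put $Y=W/\xi$:

$$Y^+\ge Y+\lambda\,\frac{W-Q}{\xi}+\frac{\lambda}{\theta}(\mu_*-W)-\frac{C\alpha^2}{\xi^+}.$$

By (21), the second term is at least $-o(\lambda)$. By (20), the last term is $O(\alpha)=O(\lambda\xi)=o(\lambda)$. Since $\theta\le1$ and $W\to0$, we have $Y^+\ge Y+\mu_*\lambda/2$ for large $k$. As $\sum\lambda_k=\infty$, this forces $Y_k\to\infty$, contrary to (19). □

## 7 Two Counterexamples

In this section we show that neither the boundary part of A5.2 nor the inequality $m+p>n$ in A5.4(b) can be omitted.

**Example 7.1 (Interior nonsingularity is not enough).** Let $n=1$, $m=0$, and $g(x)=(1+x,1-x)$. Let $f$ be smooth, convex, and even, with $f''(0)>0$ and $f'(x)=1$ for $x\ge1/4$. Then $F'$ is nonsingular at every interior point and at the solution. Take any fixed $\tau\in[0.99,1)$, with $\bar\sigma=3/4$ and $\beta\le1/6$.

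Consider a point

$$x=\tfrac12,\qquad s=(\tfrac32,\tfrac12),\qquad z=(a,b),\qquad0<a\le b/30,\quad b\le1/10 .$$

There $\nabla_xL=R=1-a+b\geq 1$. Put

$$\alpha=\frac{2a+2(1+\tau)b}{3+2b},\qquad\mu=\frac b2+\frac{(2-\tau)b}{2\alpha},\qquad b'=\frac{5a+(2-\tau)b}{3}+\alpha\Big(\frac b3-a\Big),$$

and $a'=(1-\tau)b$. Substitution in (3) shows that $\delta=\alpha\Delta v$ is given by

$$\delta x=-1,\qquad\delta s=(-1,1),\qquad\delta z=(b'-a,\,-\tau b).$$

Direct estimates give

$$1.2b\le\alpha\le1.4b,\qquad\tfrac13\le\mu\le\tfrac12,\qquad b/3\le b'\le b/2,\qquad a'\le b'/30 .$$

So $\mu$ is admissible. The largest relative decrease is that of $z_2$, and it equals $\tau$. Thus $\hat\alpha=\alpha/\tau<1$ and $\bar\alpha=\alpha$.

The trial point has $x=-1/2$, $s=(1/2,3/2)$, and $z=(b',a')$. There $|\nabla_xL|=R'=1-a'+b'$, and $R-R'\ge7b/15\ge\alpha/3$. Since $\|w^+\|\le\|w\|$ and $\phi\le2$,

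$$\phi-\phi^+\ge R^2-(R')^2\ge2\alpha/3\ge2\beta\alpha\phi ,$$

and the step is accepted.

The new point is the mirror image of a point of the original form, with $b$ at least halved. By induction, $x_k$ alternates between $\pm1/2$, while $z_k\to0$ and $\nu_k\to1$. Assumptions A5.1, A5.3, and A5.4(a) hold. The example also shows that (16) cannot be replaced by convexity in our Theorem 6.1.

**Example 7.2 (The customary perturbation with few constraints).** Let $n=2$, $m=0$, and $p=1$. Fix any $\tau\in(0,1)$ and $\sigma\in(0,\bar\sigma]$, and let $\mu_k=\sigma s_kz_k$. We prescribe the iterates and then construct the problem.

Put $r=(1-\tau^2)^{1/8}$ and $\alpha_k=\tau(1-r)r^k/2$. Let $t_0=1$ and $t_{k+1}=(1-\alpha_k)t_k$, so that $t_k$ decreases to some $\bar t\ge1/2$. Let $s_0=z_0=\varepsilon\le1$. For even $k$ set

$$s_{k+1}=(1-\tau)s_k,\qquad z_{k+1}=[1+\tau-(1-\sigma)\alpha_k]z_k,$$

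and for odd $k$ exchange the roles of $s$ and $z$. Two steps multiply each variable by at most $1-\tau^2=r^8$. So $s_k,z_k=O(\varepsilon\alpha_k^4)$, with constants independent of $\varepsilon$. Hence

$$b_k=(\delta z_k-\delta s_k)/\alpha_k\qquad\text{and}\qquad\chi_k=b_k-s_k+z_k$$

are $O(\varepsilon\alpha_k^3)$.

Define a function $\chi$ by $\chi(t_k)=\chi_k$, joining consecutive values by a rescaled copy of one smooth step function that is flat at both ends. Let $\chi=0$ for $t\le\bar t$ and $\chi=\chi_0$ for $t\ge1$. Since $t_k-t_{k+1}\ge\alpha_k/2$, the third derivative is bounded for $t>\bar t$, and $\chi,\chi',\chi''$ tend to zero at $\bar t$. Thus $\chi''$ is Lipschitz.

Consider the problem

$$\text{minimize }\tfrac12(x_1^2+x_2^2)+x_2\chi(x_1)\quad\text{subject to}\quad x_2\ge0 .$$

At the point with $x=(t_k,s_k)$, slack $s_k$, and multiplier $z_k$, we have $H=I$ and $\nabla_xL=(t_k,b_k)$. Substitution shows that the prescribed step is $\alpha_k$ times the solution of (3), and that $\bar\alpha_k=\alpha_k$. Moreover, $\phi(v_k)=t_k^2+O(\varepsilon^2\alpha_k^6)$, so

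$$(1-\alpha_k)\phi(v_k)-\phi(v_{k+1})=\alpha_k(1-\alpha_k)t_k^2+O(\varepsilon^2\alpha_k^6).$$

For small $\varepsilon$ this is positive for all $k$, which implies (4).

The iterates therefore converge to $x=(\bar t,0)$, $s=z=0$. This point is regular by Proposition 3.2, yet $\nabla_xL\ne0$ there. Every hypothesis of Theorem 5.1, in its form with A5.4(b), holds except $m+p>n$.

## 8 Concluding Remarks

Under A5.1–A5.4, the Newton interior-point method needs no centrality conditions: the perturbation term in the Newton equation keeps the complementarity products from collapsing before the residual does. With the parameters (14), one algorithm has both this global property and Q-quadratic convergence to any regular, strictly complementary limit point. For the linearly constrained problems of Section 6, the boundedness and regularity assumptions are unnecessary.

Our analysis uses one steplength for all variables and gives no iteration bound. It does not cover separate primal and dual steplengths, nor nonlinear constraints whose gradients become dependent at a boundary limit point that is not a solution.

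## References

1. EL-BAKRY, A. S., TAPIA, R. A., TSUCHIYA, T., and ZHANG, Y., *On the formulation and theory of the Newton interior-point method for nonlinear programming,* Journal of Optimization Theory and Applications, Vol. 89, pp. 507–541, 1996.

2. DURAZZI, C., and RUGGIERO, V., *Global convergence of the Newton interior-point method for nonlinear programming,* Journal of Optimization Theory and Applications, Vol. 120, pp. 199–208, 2004.

3. LAI, Z., and YOSHISE, A., *Riemannian interior point methods for constrained optimization on manifolds,* arXiv:2203.09762, revised 2024.

4. KOJIMA, M., MEGIDDO, N., and MIZUNO, S., *A primal-dual infeasible-interior-point algorithm for linear programming,* Mathematical Programming, Vol. 61, pp. 263–280, 1993.

5. WRIGHT, S. J., and RALPH, D., *A superlinear infeasible-interior-point algorithm for monotone complementarity problems,* Mathematics of Operations Research, Vol. 21, pp. 815–838, 1996.

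6. WANG, T., MONTEIRO, R. D. C., and PANG, J. S., *An interior point potential reduction method for constrained equations,* Mathematical Programming, Vol. 74, pp. 159–195, 1996.

7. WÄCHTER, A., and BIEGLER, L. T., *On the implementation of an interior-point filter line-search algorithm for large-scale nonlinear programming,* Mathematical Programming, Vol. 106, pp. 25–57, 2006.

8. HINDER, O., and YE, Y., *A one-phase interior point method for nonconvex optimization,* arXiv:1801.03072, 2018.

9. KOJIMA, M., MEGIDDO, N., and MIZUNO, S., *Theoretical convergence of large-step primal-dual interior point algorithms for linear programming,* Mathematical Programming, Vol. 59, pp. 1–21, 1993.

10. WÄCHTER, A., and BIEGLER, L. T., *Failure of global convergence for a class of interior point methods for nonlinear programming,* Mathematical Programming, Vol. 88, pp. 565–574, 2000.

11. BYRD, R. H., MARAZZI, M., and NOCEDAL, J., *On the convergence of Newton iterations to non-stationary points,* Mathematical Programming, Vol. 99, pp. 127–148, 2004.

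12. ROBINSON, S. M., *Strongly regular generalized equations,* Mathematics of Operations Research, Vol. 5, pp. 43–62, 1980.

13. LUO, Z. Q., and TSENG, P., *On the linear convergence of descent methods for convex essentially smooth minimization,* SIAM Journal on Control and Optimization, Vol. 30, pp. 408–425, 1992.
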